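# When is stacking a Bayes action? A sharp condition on the priors, and a reversal of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian case for stacking is that cross-validation approximates the posterior risk under a belief model that need not be specified. We study how this depends on the priors of the stacked models. If they have light tails, then under an envelope condition stacking is asymptotically Bayes for every exchangeable belief, however misspecified the models are. For a discrete prior $\pi$ the condition is $\sum_r\pi_r^\gamma<\infty$ for all $\gamma>0$, and it is exact in a strong sense. Whenever it fails, there is a list of two models for which no rule for choosing weights, cross-validatory or not, is asymptotically Bayes under all beliefs.

We also find what stacking does when the condition fails. For logistic regressions with a power-law prior on the choice of covariate, we obtain the joint limit law of the cross-validation error and the posterior risk. When the signal is weak, stacking gives two models the Bayes weights in reverse order. It can be worse than a coin toss although every model in the stack is better, and it can be inconsistent when the true model is on the list.

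## 1. Introduction

Stacking, due to Wolpert (1992) and Breiman (1996), combines predictors using weights found by cross-validation. Let the data be $D=(Z_1,\dots,Z_n)$ with $Z_i=(X_i,Y_i)$. Let $M_1,\dots,M_J$ be Bayesian models, with predictive densities $p_j(y\mid x,D)$ and predictive means $\hat f_j(x)$. The loss of a weight vector $w\in\mathcal W$ at $z=(x,y)$ is
$$
\ell(z,w;D)=\Big(y-\sum_jw_j\hat f_j(x)\Big)^2\qquad\text{or}\qquad \ell(z,w;D)=-\log\sum_jw_jp_j(y\mid x,D).
$$
Unless stated otherwise, $\mathcal W$ is the simplex. The stacking weights $\hat w$ minimize
$$
CV_n(w)=\frac1n\sum_{i=1}^n\ell(Z_i,w;D_{-i}),
$$
where $D_{-i}$ omits $Z_i$.

A Bayesian would instead use a *belief*, by which we mean any mixture of i.i.d. laws for $Z_1,Z_2,\dots$. The Bayes weights $w^*$ minimize the posterior risk
$$
R_n(w)=E\,[\ell(Z_{n+1},w;D)\mid D].
$$
When the belief is a single i.i.d. law, $R_n$ is the test error. A rule $w_n=w_n(D)$ is *asymptotically Bayes* under a belief if $E[R_n(w_n)-R_n(w^*)]\to0$.

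In $\mathcal M$-complete and $\mathcal M$-open problems the belief is not on the list and may be impossible to write down. Bernardo and Smith (1994) proposed to bypass it by the approximation
$$
CV_n(w)-R_n(w)\to0, \tag{1}
$$
and Clyde and Iversen (2013) used (1) to interpret stacking as a Bayes action. Le and Clarke (2017) gave an $L^2$ form of (1) for compact finite-dimensional parameter sets, taking the belief to be a mixture of the listed models. Their result is the asymptotic justification given for stacking in Yao et al. (2018). Oracle properties in particular regression models are studied by Zulj et al. (2024).

For Bayes predictors, the argument of Le and Clarke rests on martingale convergence. This holds for every prior, which suggests that (1) does too. However, it holds under the model's own marginal law, and stacking is meant for data that follow some other law. It is therefore natural to ask which Bayesian models satisfy (1) under all beliefs, and whether something else can replace cross-validation for the rest.

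An example shows what can happen. Suppose there are many weak, equally informative covariates. Each of two models is a logistic regression on one unknown covariate from its own pool, and gives the $r$-th covariate prior probability proportional to $r^{-2}$. Let $q_j$ be the probability that two posterior draws from $M_j$ use the same covariate. We show that $q_1$ and $q_2$ remain random as $n\to\infty$, and that for weak signals
$$
w^*\approx\frac{(q_2,\,q_1)}{q_1+q_2},\qquad \hat w\approx\frac{(q_1,\,q_2)}{q_1+q_2}. \tag{2}
$$
The more diffuse posterior predicts better, because it averages over more covariates. The more concentrated posterior has the smaller cross-validation error, because deleting one observation does not dislodge a covariate that has been lucky in the sample.

This paper makes three contributions:

1. a proof of (1) under arbitrary beliefs for priors with light tails;
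2. an exact limit law under power-law priors, which gives (2);
3. a proof that for discrete priors there is no intermediate case: either stacking is always asymptotically Bayes, or no rule is.

Several earlier results are close to ours. Our example adapts the construction of Grünwald and Langford (2007), who used many independent classifiers and a heavy-tailed prior to show that a misspecified posterior can be inconsistent. The Poisson–Dirichlet weights arise as in the random energy model, see Ruelle (1987) and Ben Arous et al. (2005). Watanabe (2010) showed that in parametric models the cross-validation and generalization errors move in opposite directions at order $1/n$; see also Bates et al. (2024). Here the effect is of order one. Gronau and Wagenmakers (2019) showed that leave-one-out need not select the smallest true model, but their competing models have the same limiting predictive distribution (Vehtari et al., 2019). Here the loss in prediction persists. Finally, Gastpar et al. (2024) showed that the test error of certain interpolating rules cannot be estimated at a given sample size. Our impossibility theorem concerns one fixed Bayes predictor with bounded log-likelihood, under one fixed distribution, as $n\to\infty$.

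Section 2 proves the positive result. Section 3 derives the limit law and its consequences. Section 4 gives the impossibility theorem and the characterization of priors, and Section 5 has concluding remarks.

## 2. Approximating posterior risk under any belief

Consider one model, with prior $\Pi$ on $\Theta$. Write $h_\theta(z)=\log p_\theta(y\mid x)$, and let $f_\theta(x)$ be the mean of $p_\theta(\cdot\mid x)$. Fix a function $B(z)\ge1$.

We call the prior *light* if the following holds for all $c,\epsilon>0$ and all large $n$. The set $\Theta$ is the union of an exceptional set of prior probability at most $e^{-cn}$ and at most $e^{\epsilon n}$ cells, and $|h_\theta-h_{\theta'}|\le\epsilon B$ whenever $\theta$ and $\theta'$ lie in the same cell.

This is a sieve condition of the kind used by Shalizi (2009). As checked in the Appendix, it holds in each of these cases:

- $\Theta$ is compact and $\theta\mapsto h_\theta/B$ is continuous in the supremum norm;
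- $\Theta\subset\mathbb R^d$, $|h_\theta-h_{\theta'}|\le B\|\theta-\theta'\|$, and $\Pi$ has all moments;
- $\Pi$ is discrete and its masses satisfy
$$
\sum_r\pi_r^\gamma<\infty\quad\text{for every }\gamma>0. \tag{3}
$$

**Theorem 2.1.** *Let $\ell$ be log loss with $\mathcal W$ the simplex, or squared error with $\mathcal W$ any compact subset of $\mathbb R^J$. Assume*

*(i) in every model $|h_\theta(z)|\le B(z)$ and, for squared error, $y^2+f_\theta(x)^2\le B(z)$,*

*(ii) every prior is light, and*

*(iii) $EB(Z_1)^2<\infty$ under the belief.*

*Then $\sup_{w\in\mathcal W}|CV_n(w)-R_n(w)|\to0$ in $L^2$. Hence stacking is asymptotically Bayes.*

The posteriors need not converge, and there need not be a unique parameter value closest to the data generator.

*Proof.* It is enough to treat an i.i.d. belief $P$ with $PB^2<\infty$. Indeed, under a mixture $R_n$ is the posterior mean of the test error under $P$, so Jensen's inequality and dominated convergence give the general case. Let $P_n$ be the empirical measure. The supremum is at most a constant times $P_nB+PB$, whose square is uniformly integrable. So convergence in probability suffices.

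In Steps 1–3 we fix one model and write $\langle\cdot\rangle_n$ for the mean under its posterior $\Pi_n$.

*Step 1: $E\langle|P_nh_\theta-Ph_\theta|\rangle_n\to0$.* Take $c>2PB$. The exceptional set has posterior probability at most $\exp(-cn+2nP_nB)$, which tends to zero almost surely.

Choose one $\theta$ in each cell and apply Hoeffding's inequality to $h_\theta1\{B\le M\}$. With probability at least $1-2e^{-\epsilon n}$, every $\theta$ outside the exceptional set satisfies
$$
|P_nh_\theta-Ph_\theta|\le2M\sqrt\epsilon+(P_n+P)\big(\epsilon B+B1\{B>M\}\big).
$$
Taking $M$ large and then $\epsilon$ small gives convergence in probability. Domination by $P_nB+PB$ gives convergence in mean.

*Step 2: $Ph_\theta$ concentrates.* Let $h^*$ be the $\Pi$-essential supremum of $Ph_\theta$, and let $A=\{\theta:Ph_\theta>h^*-\epsilon\}$. The inequality $KL(\Pi_n\|\Pi)\ge0$ and Jensen's inequality give
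$$
\langle P_nh_\theta\rangle_n\ge\frac1n\log\int e^{nP_nh_\theta}d\Pi\ge\frac{\log\Pi(A)}n+\int P_nh_\theta\,\Pi(d\theta\mid A).
$$
Taking expectations and using Step 1, we get $E\langle h^*-Ph_\theta\rangle_n\to0$. The integrand is nonnegative $\Pi$-almost everywhere.

*Step 3: One more observation hardly changes the posterior.* Let $Z,Z'$ be new observations, let $\Pi_n^z$ be $\Pi_n$ updated by $z$, and put $\Delta_\theta=h_\theta(Z)-h_\theta(Z')$. By symmetry,
$$
E\langle P_{n+1}h_\theta-Ph_\theta\rangle_{n+1}=\frac12E\int\Delta_\theta\,d(\Pi_n^Z-\Pi_n^{Z'})=\frac12E\int_0^1\mathrm{Var}_s(\Delta)\,ds .
$$
Here $\mathrm{Var}_s$ refers to the law proportional to $e^{sh_\theta(Z)+(1-s)h_\theta(Z')}\Pi_n(d\theta)$. (A related identity is in Aminian et al., 2021.) That law has density at least $e^{-2B(Z)-2B(Z')}$ with respect to $\Pi_n$. So Step 1 gives $\mathrm{Var}_{\Pi_n}(\Delta)\to0$ in probability.

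Draw $\theta,\theta'$ independently from $\Pi_n$ and let $G=h_\theta-h_{\theta'}$. We have shown that $G(Z)-G(Z')\to0$ in probability, and hence in $L^1$ by domination. Averaging over $Z'$ gives $E|G(Z)-PG|\to0$, and Step 2 gives $E|PG|\to0$. Therefore
$$
\|\Pi_n^Z-\Pi_n\|_{TV}\le e^{2B(Z)}E\big[\,|G(Z)|\;\big|\;D,Z\,\big]\to0\quad\text{in probability.} \tag{4}
$$

*Step 4: Conclusion.* We follow Rogers and Wagner (1978). Since $|\ell|$ is at most a constant times $B$, it is enough to treat $g=\ell\,1\{B(z)\le M\}$ for each $M$. This function is bounded, and it is Lipschitz in $w$ and in the $J$ posteriors for total variation. So we may fix $w$.

Put $d_i=g(Z_i,w;D_{-i})-Pg(\cdot,w;D_{-i})$, and let $d_1'$ be $d_1$ computed with $Z_2$ also deleted. Since $E[d_2\mid D_{-2}]=0$, (4) gives
$$
E\,d_1d_2=E\,(d_1-d_1')d_2\to0.
$$
Hence $n^{-1}\sum_id_i\to0$ in $L^2$. By (4) again, $E|Pg(\cdot,w;D_{-i})-Pg(\cdot,w;D)|\to0$, and this expectation does not depend on $i$. These two facts give the result. ∎

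## 3. Limits of the stacking weights

### 3.1. Logistic regression on an unknown covariate

Let $Y$ be uniform on $\{-1,1\}$. For $j\le J$ and $r\ge1$ let $X_{jr}=Y\xi_{jr}$, where the $\xi_{jr}$ are i.i.d. signs with mean $\tau\in[0,1)$, independent of $Y$. The belief is that the observations are i.i.d. from this law $P$. Model $M_j$ is
$$
p(y\mid x,r,\beta)=\frac{1+\beta yx_{jr}}2,\qquad \pi_r\propto r^{-\alpha},\qquad\beta\sim\rho. \tag{5}
$$
Here $\alpha>1$, the prior $\rho$ has compact support in $(-1,1)$, and $r$ and $\beta$ are independent. This is logistic regression on $x_{jr}$ with slope $2\operatorname{artanh}\beta$. We write $M_0$ for the model that treats $Y$ as a fair coin.

We allow $w\in\mathcal W_0=\{w\ge0:\sum_{j=1}^Jw_j\le1\}$, with the remaining weight on $M_0$. Up to an increasing affine change, the loss is $\psi\big(y\sum_jw_j\hat f_j(x)\big)$, where
$$
\psi(u)=(1-u)^2-1\qquad\text{or}\qquad\psi(u)=-2\log(1+u).
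$$
We use this scale from now on, and all results hold for both losses. In both cases $\psi$ is strictly convex and $\psi(u)=-2u+u^2+O(|u|^3)$. The coin has risk zero.

Put $\sigma=1/\alpha$. The Poisson–Dirichlet law $PD(\sigma)$ is the law of the ranked and normalized points of a Poisson process with intensity $\sigma u^{-\sigma-1}du$ on $(0,\infty)$. In size-biased order it has independent $\mathrm{Beta}(1-\sigma,k\sigma)$ stick-breaking fractions, $k\ge1$ (Pitman and Yor, 1997). Hence, for $V\sim PD(\sigma)$ and $s>1$,
$$
E\sum_rV_r^s=\frac{\Gamma(s-\sigma)}{\Gamma(s)\Gamma(1-\sigma)}. \tag{6}
$$
It also follows that $q=\sum_rV_r^2$ has both $0$ and $1$ in its support. The law of $q$ has no atoms: given the other Poisson points, the largest one has a density, and $q$ is a nonconstant rational function of it.

**Theorem 3.1.** *Assume that $\Lambda(\beta)=\log E(1+\beta\xi)^\sigma$ has a unique maximizer $b$ on the support of $\rho$, and that $b\ne0$. Define $\mu$ by*
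$$
\operatorname{artanh}\mu=\operatorname{artanh}\tau+\sigma\operatorname{artanh}b.
$$
*Let $V_1,\dots,V_J$ be $PD(\sigma)$, and let $\xi_{jr}$ and $\eta_{jr}$ be signs with means $\tau$ and $\mu$, all independent. Put*
$$
A_j=b\sum_rV_{jr}\xi_{jr},\qquad S_j=\sum_rV_{jr}\eta_{jr},\qquad U_j=\frac{b(S_j-b)}{1-bS_j}.
$$
*Then $(R_n,CV_n)$ converges in distribution, in the uniform norm on $\mathcal W_0$, to the pair*
$$
R_V(w)=E\Big[\psi\Big(\sum_jw_jA_j\Big)\Bigm|V\Big],\qquad C_V(w)=E\Big[\psi\Big(\sum_jw_jU_j\Big)\Bigm|V\Big].
$$

*Proof.* Call the vector of the $n$ values $Y_iX_{i,jr}$ a *column*. The columns are i.i.d. For a column $\xi=(\xi_1,\dots,\xi_n)$ with average $\bar\xi$, put
$$
L(\xi)=\int\prod_i(1+\beta\xi_i)\,\rho(d\beta),\qquad T=\frac{L^\sigma}{EL^\sigma}.
$$
Let $P^*$ be the law on columns with density $T$ with respect to $P$. Within one model, the posterior probability $v_r$ of covariate $r$ is proportional to
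$$
W_r=(T_r/r)^\alpha ,
$$
where $T_r$ is the value of $T$ at column $r$.

*Step 1: Under $P^*$, $\bar\xi\to\mu$ and the posterior of $\beta$ given the column concentrates at $b$.* Let
$$
g(\beta,x)=\tfrac{1+x}2\log(1+\beta)+\tfrac{1-x}2\log(1-\beta).
$$
Let $I(x)$ be the Kullback–Leibler divergence of a sign with mean $x$ from a sign with mean $\tau$, so that $P(\bar\xi=x)\le e^{-nI(x)}$. By the Gibbs variational formula, $\max_x\{\sigma g(\beta,x)-I(x)\}=\Lambda(\beta)$, and the maximizer is unique. So the continuous function $\sigma g-I$ on $\operatorname{supp}\rho\times[-1,1]$ attains its maximum $\Lambda(b)$ only at $(b,\mu)$.

Draw $\xi$ from $P^*$ and then $\beta$ from its posterior. For a closed set $F$, let $L_F\le L$ be the part of the integral $L$ over $\{\beta:(\beta,\bar\xi)\in F\}$. Then
$$
\Pr\{(\beta,\bar\xi)\in F\}=\frac{E[L^{\sigma-1}L_F]}{EL^\sigma}\le\frac{EL_F^\sigma}{EL^\sigma}\le\frac{(n+1)\exp\{n\max_F(\sigma g-I)\}}{EL^\sigma}.
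$$
Taking $F$ to be the whole space bounds $EL^\sigma$ above. Restricting $\rho$ to small neighborhoods of $b$ bounds it below. Together these give
$$
EL^\sigma=e^{n\Lambda(b)+o(n)}. \tag{7}
$$
So the displayed probability tends to zero if $(b,\mu)\notin F$, as claimed.

Under $P$ we have $\bar\xi\to\tau\ne\mu$. Hence $E\min(1,T)\to0$. That is, $T\to0$ in $P$-probability and $T\to\infty$ in $P^*$-probability.

*Step 2: The ranked posterior probabilities converge to $PD(\sigma)$.* We have $W_r>u$ exactly when $r<T_ru^{-\sigma}$. So for any set $\mathcal A$ of columns,
$$
\sum_rP(W_r>u,\ \text{column } r\in\mathcal A)=E^*\Big[1_{\mathcal A}\,\frac{\#\{r\ge1:r<Tu^{-\sigma}\}}T\Big]\le u^{-\sigma}P^*(\mathcal A). \tag{8}
$$
By Step 1, $\sum_rP(W_r>u)\to u^{-\sigma}$ and $\max_rP(W_r>u)\le P(T>u^\sigma)\to0$. The $W_r$ are independent, so they converge as a point process on $(0,\infty]$ to the Poisson process that defines $PD(\sigma)$.

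Integrating (8) over $u\le\epsilon$ gives
$$
E\sum_r\min(W_r,\epsilon)\le\frac{\epsilon^{1-\sigma}}{1-\sigma}.
$$
Thus the small points are uniformly negligible, and the ranked $v_r$ converge in distribution in $\ell^1$ to $PD(\sigma)$. Different models use independent columns.

*Step 3: The leading columns behave like independent draws from $P^*$.* Consider $k$ independent columns from $P^*$. Each has exchangeable entries with average tending to $\mu$. So any two rows converge jointly in law to independent signs with mean $\mu$. By Chebyshev's inequality, the empirical law of the $n$ rows converges in probability to the law of $k$ independent signs with mean $\mu$.

Now let $\mathcal B_n$ be any set of $k$-tuples of columns. By (8) and independence, the expected number of $k$-tuples of distinct columns that lie in $\mathcal B_n$ and all have $W>\epsilon$ is at most
$$
(J\epsilon^{-\sigma})^k\,(P^*)^{\otimes k}(\mathcal B_n).
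$$
Fix $s$, take $k=Js$, and consider the $s$ columns with the largest $W_r$ in each model. By Step 2 they all have $W>\epsilon$ with probability close to one, when $\epsilon$ is small and $n$ is large. Hence the convergence of the rows, and the concentration of $\beta$ from Step 1, hold in probability for these leading columns.

*Step 4: Conclusion.* Suppress the model index. We have exactly
$$
y\hat f(x)=\sum_rv_r\,E[\beta\mid r,D]\,yx_r,\qquad
\frac1{1+Y_i\hat f_{-i}(X_i)}=\sum_rv_r\,E\Big[\frac1{1+\beta\xi_{ir}}\Bigm|r,D\Big].
$$
The second identity is the usual formula $1/p(Y_i\mid X_i,D_{-i})=E[1/p_\theta(Y_i\mid X_i)\mid D]$.

Keep only the $s$ leading columns and renormalize. Since $|\beta|$ is bounded away from one, this changes every loss by at most a constant times the deleted posterior mass. By Step 2 that mass is small in probability when $s$ is large. By Step 3 we may then replace $\beta$ by $b$, and the average over $i$ by an expectation over the $\eta_{jr}$.

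Since $1/(1+b\eta)=(1-b\eta)/(1-b^2)$, the second identity becomes $1/(1+U)=(1-bS)/(1-b^2)$, which is the definition of $U$. Writing $v$ for the ranked posterior probabilities of the $J$ models, we obtain
$$
\sup_w|R_n(w)-R_v(w)|+\sup_w|CV_n(w)-C_v(w)|\to0\quad\text{in probability.}
$$
The map $v\mapsto(R_v,C_v)$ is continuous in $\ell^1$, so Step 2 completes the proof. ∎

Given $V$, the $A_j$ are independent and nondegenerate, and so are the $U_j$. Hence $R_V$ and $C_V$ are strictly convex. It follows that $w^*$, $\hat w$ and their risks converge jointly in distribution to the corresponding quantities for $R_V$ and $C_V$.

### 3.2. Stacking need not find a true model

**Corollary 3.1.** *Let $\tau=0$, so that $M_0$ is true, and let $\rho$ have compact support in $(0,1)$. Stack $M_0$ and $M_1$. For every $\alpha>1$, the Bayes factor for $M_1$ against $M_0$ is $O_P(e^{-cn})$ for some $c>0$. Nevertheless*
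$$
\lim_nE\,[R_n(\hat w)-R_n(w^*)]>0 .
$$

*Proof.* The function $\Lambda$ is strictly decreasing on $[0,1)$. So $b=\min\operatorname{supp}\rho$, $\Lambda(b)<0$ and $0<\mu<b$. The Bayes factor is a constant times $(EL^\sigma)^\alpha\sum_rW_r$, so the first claim follows from (7) and Step 2.

Since $E[A_1\mid V]=0$, we have $R_V(w)>0=R_V(0)$ for $w>0$. At $V_1=(1,0,\dots)$ we have $U_1=b\eta_{11}$, and $C_V$ is minimized at $w=\mu/b>0$. The minimizer is continuous in $V_1$, and every neighborhood of $(1,0,\dots)$ has positive probability. ∎

**Remark 3.1.** Take as belief a mixture of $M_0$ and $M_1$ with positive weights, and with fair covariates. When $M_0$ generates the data, its posterior probability tends to one. So (1) fails under this belief as well. Thus the conclusion of Le and Clarke (2017) needs a restriction on the models even when the belief is a mixture of the listed models and all losses are bounded.

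### 3.3. Reversal of the weights

Now let $\rho$ be uniform on $[-1/2,1/2]$ and let $\tau>0$. The function $e^{\Lambda}$ is strictly concave, and its derivative vanishes at the point $b$ given by
$$
(1-\sigma)\operatorname{artanh}b=\operatorname{artanh}\tau . \tag{9}
$$
We take $\tau$ small enough that $b\le1/2$. Theorem 3.1 then applies with $\mu=b$. Each model contains the true conditional law of $Y$ given any one of its covariates. Its error is to suppose that one covariate is enough.

**Theorem 3.2.** *Stack $M_1,\dots,M_J$ over the simplex, whose vertices are $e_1,\dots,e_J$.*

*(a) Let $J=2$. For every $\alpha>1$, every such $\tau$ and every $\epsilon>0$,*
$$
\liminf_nP(\hat w_1>1-\epsilon,\ w_1^*<\epsilon)>0 .
$$

*(b) Let $J=2$ and $\alpha>1$. As $n\to\infty$ and then $\tau\to0$, the pair $(w^*,\hat w)$ converges in distribution to the pair in (2), with $q_j=\sum_rV_{jr}^2$.*

*(c) Let $J\ge2$ and $\alpha>1$. In the same limit, with probability tending to one, $CV_n$ ranks the models in the reverse order of their posterior risks, and $\hat w$ has larger posterior risk than equal weights.*

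*(d) For each $J\ge3$ there are fixed $\alpha$ and $\tau$ such that, for all $j$,*
$$
\lim_nER_n(e_j)<0<\lim_nER_n(\hat w).
$$
*That is, every model is better than a coin toss and their stack is worse.*

*Proof.* For (a), let $q_1\to1$ and $q_2\to0$. Then $A_1\to b\xi_{11}$, $A_2\to b\tau$, $U_1\to b\eta_{11}$ and $U_2\to0$ in $L^2$. So $R_V$ and $C_V$ converge uniformly to
$$
E\psi\big(b\tau+w_1b(\xi-\tau)\big)\qquad\text{and}\qquad E\psi(w_1b\eta).
$$
The first is strictly increasing in $w_1$. The second has its unique minimum at $w_1=1$, because $E\eta=b$. Since $(1,0)$ is in the support of $(q_1,q_2)$, (a) follows.

For the other parts we expand in $b$. The law of $V$ does not depend on $b$, and all error terms below are uniform in $V$ and $w$. By (9), $\tau=(1-\sigma)b+O(b^3)$. Also
$$
U_j=bS_j-b^2+b^2S_j^2+O(b^3). \tag{10}
$$
Given $V$, we have $ES_j=b$ and $ES_j^2=q_j+O(b^2)$. So, up to $O(b^3)$,
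$$
EA_j=(1-\sigma)b^2,\qquad EU_j=q_jb^2,\qquad EA_jA_k=EU_jU_k=q_jb^21\{j=k\}.
$$
Therefore
$$
\frac{R_V(w)}{b^2}=\sum_j\big\{q_jw_j^2-2(1-\sigma)w_j\big\}+O(b),\qquad
\frac{C_V(w)}{b^2}=\sum_jq_j\big\{(1-w_j)^2-1\big\}+O(b). \tag{11}
$$
In the limit, the Bayes weights minimize $\sum_jq_jw_j^2$ on the simplex, and the stacking weights minimize $\sum_jq_j(1-w_j)^2$. For $J=2$ this gives (b). Below, $\hat w$ denotes the limiting minimizer.

At $e_j$ the two limits in (11) are $q_j-2(1-\sigma)$ and $-q_j$. The $q_j$ are almost surely distinct, so the rankings are reversed. The Lagrange conditions give $\hat w_j=(1-c/q_j)_+$ for some $c>0$. Hence $\hat w$ is not uniform and is ordered like $q$. By Chebyshev's sum inequality,
$$
\sum_jq_j\hat w_j^2\ge\frac1J\sum_jq_j\sum_j\hat w_j^2>\frac1{J^2}\sum_jq_j .
$$
This proves (c).

For (d), comparing $\hat w$ with $e_j$ gives $q_j(1-\hat w_j)^2\le\sum_{k\ne j}q_k$. Hence
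$$
q_j\hat w_j^2\ge q_j-2q_j(1-\hat w_j)\ge q_j-2\sum_{k\ne j}\sqrt{q_jq_k}.
$$
By (6), $Eq_j=1-\sigma$. By (6) and Jensen's inequality, as $\sigma\to1$,
$$
E\sqrt{q_j}\le\Big(E\sum_rV_{jr}^{3/2}\Big)^{2/3}=O\big((1-\sigma)^{2/3}\big).
$$
So (11) and bounded convergence give
$$
\lim_{\tau\to0}\lim_n\frac{ER_n(e_j)}{b^2}=-(1-\sigma),\qquad
\lim_{\tau\to0}\lim_n\frac{ER_n(\hat w)}{b^2}\ge(J-2)(1-\sigma)-O\big(J^2(1-\sigma)^{4/3}\big).
$$
Choose $\alpha$ close to one, and then $\tau$ small. ∎

**Remark 3.2.** Le and Clarke (2017) recommend dropping the constraints on the weights for squared error. This does not recover the Bayes action. Both criteria are then quadratic in $w$, so (11) determines their unconstrained minimizers. In the limit $\hat w_j=1$ for every $j$, whereas $w_j^*=(1-\sigma)/q_j$.

The reversal does not require infinitely many covariates. The next result is proved in the Appendix.

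**Corollary 3.2.** *Let $p_n\to\infty$ with $\log p_n=o(n)$. Restrict the prior in (5) to $r\le p_n$, fix $\beta=b_n=(n^{-1}\log p_n)^{1/2}$, and define $\tau_n$ by (9). Then the conclusions of Theorem 3.2(b) and (c) hold as $n\to\infty$.*

## 4. Which priors can we put in the stack?

One might hope to repair stacking by leaving out more observations or by adding a correction. We now show that no such repair works under all beliefs.

### 4.1. No rule is Bayes under every belief

Stack $M_0$ with the model $M_1$ of (5), where now $\beta=b\in(0,1)$ is fixed and $\pi$ is a general prior on $r$. Let $w\in[0,1]$ be the weight on $M_1$. Write $P_0$ and $E_0$ for the case of fair signs. Fix $\alpha>1$ and $\delta\in(0,1)$, and put
$$
\varphi(s)=\log E_0(1+b\xi)^s,\qquad d=\sigma\varphi'(\sigma)-\varphi(\sigma),\qquad I_n=\{r:|\log r-nd|\le\delta nd\}.
$$
Since $\varphi$ is strictly convex and $\varphi(0)=0$, we have $d>0$.

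**Theorem 4.1.** *Assume*

*(i) $\pi_r\le r^{-\alpha}$ for all $r$, and*

*(ii) for some $c_0>0$ and infinitely many $n$, $\pi_r\ge c_0r^{-\alpha}$ for all $r\in I_n$.*

*Then there is $c>0$ with the following property. For every rule $w_n(D)$, possibly randomized, there is an i.i.d. belief, not depending on $n$, under which*
$$
\limsup_nE\,[R_n(w_n)-R_n(w^*)]\ge c .
$$
*Likewise, for every sequence of statistics $\hat R_n(D)$ there is an i.i.d. belief under which $\limsup_nE|\hat R_n-R_n(1)|\ge c$.*

The assumptions hold for $\pi_r\propto r^{-\alpha}$. The proof plants informative covariates just rarely enough that the data cannot tell whether the leading covariate is informative or lucky.

*Proof.* Define $L$, $T$, $W_r$ and $P^*$ as in Section 3, relative to $P_0$. Thus
$$
W_r=r^{-\alpha}L_re^{-n\varphi(\sigma)/\sigma},
$$
and $n^{-1}\log T\to d$ in $P^*$-probability. Since $\varphi'(0)<\varphi(\sigma)/\sigma$, we can choose $\kappa\in(0,\sigma/2)$ with $\varphi'(\kappa)<\varphi(\sigma)/\sigma$. Put $\tau=\tanh(\kappa\operatorname{artanh}b)$.

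For $t\in\{0,\tau\}^{\mathbb N}$, let $P_t$ be the law under which $Y$ is fair and the signs $YX_r$ have means $t_r$, independently of each other and of $Y$. The likelihood ratio of column $r$, for mean $\tau$ against mean $0$, is
$$
L_r^\kappa/E_0L_r^\kappa=W_r^\kappa/E_0W_r^\kappa .
$$

*Step 1: A law $Q$ for $t$.* For fixed $r$, $n^{-1}\log L_r$ tends to $\varphi'(0)$ or $\varphi'(\kappa)$, according to $t_r$. So $W_r\to0$ in probability under either mean. Also $L_r\le2^n$. We can therefore choose inductively $n_1<n_2<\cdots$ as in (ii), such that the intervals $I_{n_k}$ are disjoint and increasing and, at $n=n_k$ with $k\ge2$:

- the sum of $W_r$ over $r\le\max I_{n_{k-1}}$ exceeds one with probability at most $1/4$, for every $t$;
- the sum of $W_r$ over $r\ge\min I_{n_{k+1}}$ is always at most one.

Under $Q$ the $t_r$ are independent. Outside the intervals, $t_r=0$. For $r\in I_{n_k}$, the odds on $t_r=\tau$ are $o_r=E_0W_r^\kappa$, computed at $n=n_k$. By Jensen's inequality, $o_r\le E_0T^{\kappa/\sigma}\le1$.

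From now on $n=n_k$, and $Q$ also denotes the joint law of $t$ and the data. The columns are independent under $Q$. For $r\in I_n$, column $r$ has density
$$
\frac{1+W_r^\kappa}{1+o_r}\in\Big[\frac12,\ 1+W_r^\kappa\Big] \tag{12}
$$
with respect to $P_0$, and the posterior odds on $t_r=\tau$ are exactly $W_r^\kappa$.

*Step 2: $\sum_rW_r$ is bounded with probability at least $1/2$.* Let $\Sigma$ be the sum of $W_r$ over $\max I_{n_{k-1}}<r<\min I_{n_{k+1}}$. Each of these columns is fair or satisfies (12).

The function $\chi(u)=\min(u,u^\kappa)$ is concave and increasing with $\chi(0)=0$, so it is subadditive. Put $H(u)=\chi(u)(1+u^\kappa)$. By (12) and (8),
$$
E_Q\chi(\Sigma)\le\sum_rE_0H(W_r)\le\int_0^\infty u^{-\sigma}\,dH(u).
$$
The integral is finite because $2\kappa<\sigma<1$. By Markov's inequality and Step 1, there is $C\ge1$, not depending on $k$, with $Q(\sum_rW_r\le C)\ge1/2$.

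*Step 3: One covariate in $I_n$ dominates with positive probability.* Fix $K>C$. The events
$$
\mathcal E_r=\Big\{K<W_r\le2K,\ \sum_{s\ne r}W_s\le C\Big\},\qquad r\in I_n,
$$
are disjoint and determined by the data. By independence, (12) and Step 2,
$$
Q\Big(\bigcup_{r\in I_n}\mathcal E_r\Big)\ge\frac14\sum_{r\in I_n}P_0(K<W_r\le2K)=\frac14E^*\,\frac{\#\{r\in I_n:T(2K)^{-\sigma}\le r<TK^{-\sigma}\}}T .
$$
Since $n^{-1}\log T\to d$ under $P^*$, the right side tends to $\frac14K^{-\sigma}(1-2^{-\sigma})>0$.

*Step 4: Conclusion.* On $\mathcal E_r$, the posterior of $M_1$ gives covariate $r$ probability at least $1-C/(c_0K)$, by (i) and (ii). So under $P_t$,
$$
\sup_w|R_n(w)-\Psi_{t_r}(w)|=O(1/K),
$$
uniformly in $t$ and $k$. Here $\Psi_a(w)=E\psi(wb\xi)$ for a sign $\xi$ with mean $a$.

The functions $\Psi_0$ and $\Psi_\tau$ have the distinct unique minimizers $0$ and $\tau/b$. So there is $\epsilon>0$ such that every $w$ has excess at least $2\epsilon$ for one of them. Fix $K$ so large that the error in the last display is at most $\epsilon/2$.

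On $\mathcal E_r$, each value of $t_r$ has $Q$-posterior probability at least $1/(1+(2K)^\kappa)$. Hence, given the data, any rule has regret at least $\epsilon$ with at least this probability. With Step 3, there is $c>0$ such that for every rule and all large $k$,
$$
\int E_{P_t}[R_{n_k}(w_{n_k})-R_{n_k}(w^*)]\,Q(dt)\ge c .
$$
The integrands are bounded, so the reverse Fatou lemma gives one $t$ for which their limit superior is at least $c$. The claim about $\hat R_n$ follows in the same way, because $\Psi_0(1)\ne\Psi_\tau(1)$. ∎

### 4.2. The characterization

Let $\pi$ be a probability on $\mathbb N$. A *$\pi$-list* is a finite list of models for a binary response, on any covariate space, each with parameter set $\mathbb N$, prior $\pi$, and response probabilities in $[1/4,3/4]$.

**Theorem 4.2.** *For squared error or log loss, the following are equivalent.*

*(a) $\sum_r\pi_r^\gamma<\infty$ for every $\gamma>0$.*

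*(b) For every $\pi$-list, stacking is asymptotically Bayes under every belief.*

*(c) For every $\pi$-list, some rule is asymptotically Bayes under every belief.*

*Proof.* Theorem 2.1 with constant $B$ shows that (a) implies (b), and (b) clearly implies (c).

Suppose (a) fails. Let $N_l$ be the number of atoms of $\pi$ with mass in $(2^{-l-1},2^{-l}]$. There is $\gamma\in(0,1)$ such that $N_l\ge2^{\gamma l}$ for infinitely many $l$, since otherwise every sum in (a) would converge. Take $b=1/2$, and choose $\alpha$ large and $\delta$ small so that
$$
(\alpha-1)(1-\delta)>(1-\gamma)\,\alpha(1+\delta). \tag{13}
$$
For each large $l$ of this kind, let $n$ be the largest integer with $\alpha nd(1+\delta)\le(l-1)\log2$. Each atom of level $l$ then has mass at most $r^{-\alpha}/2$ for all $r\in I_n$. These atoms have total mass at least $2^{-(1-\gamma)l-1}$. By (13), for large $l$ this exceeds
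$$
\sum_{r\in I_n}r^{-\alpha}=O\big(e^{-(\alpha-1)(1-\delta)nd}\big).
$$
Adding atoms one at a time, we can therefore form disjoint groups, one for each $r\in I_n$, with masses in $[r^{-\alpha}/2,\,r^{-\alpha}]$.

Do this along a sequence of levels for which the intervals $I_n$ are disjoint and exclude $1$. Put all unused parameter values in group $1$. Give every parameter value in group $r$ the density $(1+yx_r/2)/2$. The resulting model has prior $\pi$, and the prior it induces on $r$ satisfies the assumptions of Theorem 4.1. The coin is also a model with prior $\pi$, in which all densities coincide. For this list of two models, (c) fails. ∎

## 5. Discussion

The proposal of Bernardo and Smith, to act as a Bayesian without specifying a belief, succeeds for light priors. For discrete priors, Theorem 4.2 shows that leave-one-out stacking already works for every prior for which any method always works. Beyond that class, Theorem 4.1 applies equally to $K$-fold cross-validation, information criteria and the bootstrap.

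The failures in Section 3 are not computational. They concern exact cross-validation, and the leave-one-out importance ratios there are bounded.

The results have some limits. Theorem 4.2 quantifies over all likelihoods, so it does not say that a heavy-tailed prior is harmful in every model. Theorem 4.1 concerns weights on the full-data Bayes predictors, and does not cover procedures that change those predictors. Our beliefs are exchangeable with random covariates, so Theorem 2.1 does not address the stronger notion of $\mathcal M$-open in Le and Clarke (2017), where no probability law is assumed. Finally, Section 3 holds along all sample sizes, whereas Theorem 4.1 uses a sparse subsequence. We do not know whether, for every prior and bounded log-likelihood, some rule is asymptotically Bayes along a set of sample sizes of density one.

## Appendix

### Examples of light priors

In the compact case finitely many cells suffice, and no exceptional set is needed.

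In the Euclidean case, take as exceptional set $\{\|\theta\|>e^{\epsilon n/(2d)}\}$. Markov's inequality with a high enough moment bounds its probability by $e^{-cn}$. Its complement is covered by $O(e^{\epsilon n/2})$ sets of diameter $\epsilon$.

Under (3), take as exceptional set $\{r:\pi_r<e^{-3cn}\}$, which has probability at most $e^{-3cn/2}\sum_r\pi_r^{1/2}$. At most $e^{3c\gamma n}\sum_r\pi_r^\gamma$ points remain. Take these as the cells, with $\gamma<\epsilon/(3c)$.

### Proof of Corollary 3.2

Write $b=b_n$. Now $P^*$ is the law of $n$ independent signs with mean $b$. Under $P^*$, $\log T$ has mean $(\sigma^2/2+o(1))\log p_n$ and variance $O(\log p_n)$. So $T\to\infty$ and $T/p_n\to0$ in $P^*$-probability. Hence Steps 2 and 3 of the proof of Theorem 3.1 remain valid with $r\le p_n$, and the limiting rows are fair signs.

Put $S_{ji}=\sum_rv_{jr}\xi_{i,jr}$. Those steps give
$$
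\frac1n\sum_iS_{ji}S_{ki}=1\{j=k\}\sum_rv_{jr}^2+o_P(1).
$$
Within one model, integrating (8) over $u\le K$ gives
$$
E\sum_r\min(W_r,K)\,|\bar\xi_r-b|\le\frac{K^{1-\sigma}}{1-\sigma}E^*|\bar\xi-b|\le\frac{K^{1-\sigma}}{(1-\sigma)\sqrt n}.
$$
Both $\max_rW_r$ and $1/\sum_rW_r$ are bounded in probability. So
$$
\frac1n\sum_iS_{ji}=b+O_P(n^{-1/2})=b\,(1+o_P(1)).
$$
Since $\beta$ is fixed, $Y_i\hat f_{j,-i}(X_i)$ equals $b(S_{ji}-b)/(1-bS_{ji})$ exactly, and $R_n=R_v$. By (10), the expansions (11) therefore hold for $R_n$ and $CV_n$, with $q_j=\sum_rv_{jr}^2$ and error $o_P(1)$. These $q_j$ converge in distribution to those of Theorem 3.2, and the proofs of its parts (b) and (c) apply. ∎
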